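# The Price of Suppressing Chaotic Dependence in Optimal Pinning Control of Complex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set of $c$ pinned nodes that maximizes the smallest eigenvalue of the grounded Laplacian can change completely when the budget grows to $c+1$. We ask how much of this chaotic dependence is needed for good control, and we determine the worst-case answer over connected undirected weighted networks, up to absolute constants. For every $\varepsilon>0$, to stay within a factor $1+\varepsilon$ of the optimum at all budgets, it is sufficient, and on some networks necessary, to unpin $\Theta(\varepsilon^{-1}\log(2+\varepsilon^{-1}))$ nodes per budget step on average. For large tolerances the changes can be evenly spaced: one swap at every $k$-th budget keeps the loss at $O(k)$, and this order is optimal. For losses below $4/3$, a single step can force the replacement of every pinned node, even on an unweighted tree. The upper bounds are existence results, with no claim on running time. They rest on an exact description of pinning as a transport problem.

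**Index Terms:** Network synchronization, pinning control, chaotic dependence, grounded Laplacian, optimal transport.

## I. Introduction

Pinning control steers a network of coupled systems to a common trajectory by applying feedback at a few nodes [2]. The effectiveness of a pinning set is commonly measured by the smallest eigenvalue of its grounded Laplacian [3], [4]. Maximizing this eigenvalue under a budget is NP-hard, and the objective is not submodular [5].

In practice, nodes are usually taken from a centrality ranking or added greedily, so a larger budget never requires a controller to be moved. Optimal sets behave differently. Liu, Fan, Pan, and Lü [1] observed that one more unit of budget can reorganize the optimal set. They called this *chaotic dependence* and measured it by the Hamming distance between consecutive optima. Their observation raises a quantitative question: how much reorganization is needed to remain close to optimal at every budget?

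Related questions have been studied in metric clustering. For the median objective, one nested sequence of solutions is within a constant factor of optimal at all budgets [6], [7]. Consistent clustering limits the number of center changes as the data change [8]–[10]. These results do not carry over to pinning, where nested sequences already lose an unbounded factor on stars. We know of no published bound on the trade-off for the grounded Laplacian.

Here we determine this trade-off, up to absolute constants, in the worst case over connected undirected weighted networks. A loss of $1+\varepsilon$ corresponds to $\Theta(\varepsilon^{-1}\log(2+\varepsilon^{-1}))$ relocations per budget step on average, for small and large $\varepsilon$ alike. Moreover, one relocation at every $k$-th step suffices for a loss of $O(k)$. In particular, every such network has a constant-factor optimal sequence whose consecutive Hamming distances never exceed three.

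Several ingredients come from earlier work. Geometric performance scales are standard in incremental approximation [7]. The notion of one node capturing another is from Arya et al. [11]. The dichotomy that either many centers can be deleted or most are paired with optimal ones appears in Fichtenberger et al. [9]. Our transport distance is an instance of the subspace robust Wasserstein distance [12], and the duality argument resembles that of [13]. The only deep result used is a theorem of Marcus, Spielman, and Srivastava [14]. The main new step is a rule that skips almost all relocations and controls the resulting errors at all smaller budgets at once.

Section II states the results and proves the upper bounds. Section III constructs networks that give the lower bounds. Sections IV and V discuss consequences and open questions.

## II. Theoretical Results

### A. Preliminaries and Problem Formulation

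#### 1) Pinning effectiveness

A *network* is a connected undirected graph on a set $V$ of $N\ge2$ nodes, with edge weights $w_{xy}\ge0$ and Laplacian $\mathcal L$. For $f:V\to\mathbb R$, put
$$\mathcal E(f)=f^\top\mathcal Lf=\sum_{\{x,y\}}w_{xy}(f(x)-f(y))^2 .$$
For a nonempty pinning set $P\subsetneq V$, the smallest eigenvalue of the grounded Laplacian is
$$\lambda(P)=\min\{\mathcal E(f)/\|f\|^2:\ f\ne0,\ f|_P=0\}.$$
The usual synchronization criterion requires the product of $\lambda(P)$ and the coupling strength to exceed a constant set by the node dynamics [1], [3]. Losing a factor in $\lambda$ therefore raises the required coupling by the same factor.

Let $\lambda_c^*=\max_{|P|=c}\lambda(P)$. It is convenient to use
$$\ell(P)=\lambda(P)^{-1/2},\qquad \ell_c^*=\min_{|P|=c}\ell(P),\qquad m(a)=\min\{c\ge1:\ell_c^*\le a\},$$
with $\ell(V)=0$. Adding pins never increases $\ell$.

#### 2) Schedules

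A *schedule* is a sequence $P_1,\dots,P_{N-1}$ with $|P_c|=c$. Its *loss* is $\max_c\lambda_c^*/\lambda(P_c)$. At step $c$ it *releases*
$$r_c=|P_c\setminus P_{c+1}|$$
nodes. The Hamming distance used in [1] is $|P_c\triangle P_{c+1}|=1+2r_c$, and rankings are exactly the schedules with no releases. The *release rate* of a schedule is
$$\max_{1\le K<N}\ \frac1K\sum_{c<K}r_c .$$
Let $\chi(\varepsilon)$ be the supremum, over all networks, of the smallest release rate of a schedule with loss at most $1+\varepsilon$.

### B. The Trade-off Between Chaos and Performance

**Theorem 1** (Evenly spaced releases). *Let $C_0=2070^2$. For every network and every integer $k\ge1$, there is a schedule with loss at most $C_0k$ such that $r_c\le1$ when $k$ divides $c$, and $r_c=0$ otherwise. On the star with $k$ leaves, every schedule with this release pattern has loss at least $k$.*

**Theorem 2** (Optimal release rate). *Uniformly over $\varepsilon\in(0,\infty)$,*
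$$\chi(\varepsilon)=\Theta\!\left(\frac1\varepsilon\log\Big(2+\frac1\varepsilon\Big)\right).$$

**Theorem 3** (Unavoidable jumps). *For every $n\ge1$ and $1\le\Gamma<4/3$, there is an unweighted tree on which every schedule with loss at most $\Gamma$ has $P_n\cap P_{n+1}=\emptyset$.*

The constants do not depend on the size, degrees, or weights of the network, and we have not optimized them. Section II-C develops the tools, and Section II-D proves the upper bounds in Theorems 1 and 2. The remaining statements are proved in Section III.

### C. Some Useful Properties

#### 1) Pinning as transport

A *plan from $\mu$ to $\nu$* is a nonnegative $V\times V$ matrix $\gamma$ with row sums $\mu$ and column sums $\nu$. Its cost is the quadratic form
$$\mathcal C_\gamma(f)=\sum_{x,y}\gamma(x,y)(f(x)-f(y))^2 .$$
A *load* is a nonnegative function on $V$ with total $N$, such as the constant function $\mathbf 1$. For loads $\mu$ and $\nu$, let $D(\mu,\nu)$ be the least $a\ge0$ such that some plan from $\mu$ to $\nu$ satisfies $\mathcal C_\gamma\le a^2\mathcal E$.

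The function $D$ is symmetric. Gluing two plans along their common marginal and applying Minkowski's inequality shows that it satisfies the triangle inequality. With $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$, Minkowski's inequality also gives
$$\|f\|\le\|f\|_\mu+D(\mathbf 1,\mu)\sqrt{\mathcal E(f)}. \tag{1}$$

**Lemma 1.** *For every nonempty $P\subseteq V$, the value $\ell(P)$ is the minimum of $D(\mathbf 1,\mu)$ over loads $\mu$ supported in $P$.*

*Proof.* By (1), $\ell(P)\le D(\mathbf 1,\mu)$ for every such load.

For the converse, let $\mathcal X$ be the compact convex set of positive semidefinite matrices $X$ with $X\mathbf 1=0$ and $\operatorname{tr}(\mathcal LX)=1$. Write $X\in\mathcal X$ as the Gram matrix of vectors $z_x$, so that $\sum_{\{x,y\}}w_{xy}\|z_x-z_y\|^2=1$. Let $\gamma$ range over plans with unit row sums and with nonzero columns only in $P$. The minimax theorem gives
$$\min_\mu D(\mathbf 1,\mu)^2=\min_\gamma\max_{X\in\mathcal X}\sum_{x,p}\gamma(x,p)\|z_x-z_p\|^2=\max_{X\in\mathcal X}\sum_xg_X(x)^2,$$
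where $g_X(x)=\min_{p\in P}\|z_x-z_p\|$. The function $g_X$ vanishes on $P$ and satisfies $|g_X(x)-g_X(y)|\le\|z_x-z_y\|$. Hence $\mathcal E(g_X)\le1$ and $\|g_X\|^2\le\ell(P)^2$. ∎

#### 2) Thinning and exchange

In the next two lemmas, $\gamma$ is any plan from $\mu$ to $\nu$, and $0<\theta\le1/2$. We say that $u$ *captures* $o$ if $\gamma(u,o)>(1-\theta)\nu(o)$. Each node is captured by at most one node.

**Lemma 2** (Thinning). *Let $R$ be a set of nodes that capture nothing. There are a set $R'\subseteq R$ with $|R'|\ge|R|/2$ and a plan $\gamma'$ from $\mu$ to some $\mu'$ such that*
$$\mu'|_{R'}=0,\qquad \mu'\le(1+2/\theta)\mu,\qquad \mathcal C_{\gamma'}\le(2/\theta)\,\mathcal C_\gamma .$$

*Proof.* Put $\omega(u,v)=\sum_{o:\nu(o)>0}\gamma(u,o)\gamma(v,o)/\nu(o)$. This symmetric matrix has row sums $\mu$, and $\omega(u,u)\le(1-\theta)\mu(u)$ for $u\in R$. The variance identity gives
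$$\sum_{\{u,v\}}\omega(u,v)(f(u)-f(v))^2=\sum_o\min_{t\in\mathbb R}\sum_u\gamma(u,o)(f(u)-t)^2\le\mathcal C_\gamma(f). \tag{2}$$

Take a maximum cut of $R$ with respect to $\omega$, and let $R'$ be its larger side. Each $u\in R'$ has at least as much weight to $R\setminus R'$ as to $R'\setminus\{u\}$. Therefore
$$s(u):=\sum_{v\notin R'}\omega(u,v)\ge\theta\mu(u)/2 .$$
From each $u\in R'$ with $\mu(u)>0$, send the amount $\mu(u)\omega(u,v)/s(u)$ to each $v\notin R'$. Leave all other load in place. The amount sent is at most $(2/\theta)\omega(u,v)$, so the claims follow from (2) and the row sums of $\omega$. ∎

**Lemma 3** (Exchange). *Suppose $\mu$ is supported in $U$ and $\nu$ in $O$. Let $R$ consist of the nodes of $U$ that capture nothing, and $Q$ of the uncaptured nodes of $O$. Then*
$$|U\setminus R|+|Q|\le|O|. \tag{3}$$
*There is a plan $\gamma'$ from $\mu$ to $\alpha+\beta$ with $\mathcal C_{\gamma'}\le\mathcal C_\gamma/(1-\theta)$. Here $\alpha$ is supported in $U\setminus R$ with $0\le\alpha\le2\mu$, and $\beta$ is supported in $Q$ with $\beta(o)=\sum_{u\in R}\gamma(u,o)$ for $o\in Q$.*

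*Proof.* Distinct nodes of $U\setminus R$ capture distinct nodes of $O\setminus Q$, which gives (3).

Leave the load on $U\setminus R$ in place. For $u\in R$, send the amount $\gamma(u,o)$ to $o$ if $o\in Q$, and otherwise to the node $v$ that captures $o$. In the latter case,
$$\sum_{u\in R}\gamma(u,o)\le\frac{\theta}{1-\theta}\gamma(v,o).$$
Thus $v$ receives at most $\mu(v)$ through the nodes it captures. The cost bound follows by combining the same inequality with
$$(f(u)-f(v))^2\le\frac{(f(u)-f(o))^2}{1-\theta}+\frac{(f(o)-f(v))^2}{\theta}. \qquad ∎$$

The following consequence of Lemma 2 lets us delete old pins before their replacements are installed.

**Corollary 1.** *For nonempty $W,W'\subseteq V$, there is $R'\subseteq W\setminus W'$ with*
$$|R'|\ge\tfrac12(|W|-|W'|),\qquad \ell(W\setminus R')\le3\ell(W)+2\ell(W').$$

*Proof.* Take optimal loads $\mu$ on $W$ and $\nu$ on $W'$ from Lemma 1. Take a plan $\gamma$ between them with $\mathcal C_\gamma\le(\ell(W)+\ell(W'))^2\mathcal E$. Write $\gamma=\gamma_1+\gamma_2$, where $\gamma_1$ retains the columns in $W'\setminus W$ and $\gamma_2$ those in $W'\cap W$. Let $\mu_1,\mu_2$ be their row sums.

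With $\theta=1/2$, at most $|W'\setminus W|$ nodes capture something under $\gamma_1$. Hence at least $|W|-|W'|$ nodes of $W\setminus W'$ capture nothing. Apply Lemma 2 to these nodes and to $\gamma_1$, obtaining $R'$ and $\gamma_1'$.

If $f$ vanishes on $W\setminus R'$, then it vanishes on the nonzero columns of both $\gamma_1'$ and $\gamma_2$. Thus
$$\|f\|_\mu^2=\|f\|_{\mu_1}^2+\|f\|_{\mu_2}^2=\mathcal C_{\gamma_1'}(f)+\mathcal C_{\gamma_2}(f)\le4\,\mathcal C_\gamma(f).$$
Now (1) gives $\|f\|\le(3\ell(W)+2\ell(W'))\sqrt{\mathcal E(f)}$. This fails for $f=\mathbf 1$, so $W\setminus R'$ is nonempty and the bound follows. ∎

#### 3) A single reduction of the budget

We use the following result [14, Theorem 1.4]. If $\zeta_1,\dots,\zeta_n$ are independent, finitely supported random vectors with $\sum_i\mathbb E\zeta_i\zeta_i^\top=I$ and $\mathbb E\|\zeta_i\|^2\le\tau$ for all $i$, then with positive probability
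$$\Big\|\sum_i\zeta_i\zeta_i^\top\Big\|\le(1+\sqrt\tau)^2. \tag{4}$$
The conclusion also holds if $\sum_i\mathbb E\zeta_i\zeta_i^\top\preceq I$, because short deterministic vectors can be added to restore equality.

The next lemma reduces a set of pins and gives each resulting pin $v$ a predecessor $\pi(v)$ among the old ones. The number $\rho(v)$ measures the error of using the predecessor in place of $v$.

**Lemma 4.** *Let $\mu$ be a load with support $U$, and let $\nu$ be a load supported in $O$. Let $d>0$ satisfy $D(\mu,\nu)\le d$, and let $\psi:U\to[0,\infty)$. Then there are a load $\mu'$ with support $U'$ and maps $\pi:U'\to U$ and $\rho:U'\to[0,\infty)$ such that*
$$|U'|\le\min(|U|,|O|),\qquad D(\mu,\mu')\le2d,$$
*and, with $\Delta=|U|-|U'|$:*

- *(i) $\pi(v)=v$ whenever $\rho(v)=0$, and for every $f$,*
$$\sum_{v:\rho(v)>0}\frac{(f(v)-f(\pi(v)))^2}{\rho(v)}\le6\,\mathcal E(f);$$
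- *(ii) $\sum_v\mu'(v)\rho(v)\le4\Delta d^2$;*
- *(iii) $\sum_v\mu'(v)\psi(\pi(v))\le12\sum_u\mu(u)\psi(u)$.*

*Proof.* If $|U|\le|O|$, take $\mu'=\mu$, $\pi(v)=v$, and $\rho=0$. Otherwise put $\Delta_0=|U|-|O|$. Choose a plan $\gamma$ from $\mu$ to $\nu$ with $\mathcal C_\gamma\le d^2\mathcal E$, and define $R,Q$ as in Lemma 3 with $\theta=1/2$.

If $|R|\ge2\Delta_0$, take $\mu'$ from Lemma 2. Then $|U'|\le|O|$, $D(\mu,\mu')\le2d$, and $\mu'\le5\mu$. The choices $\pi(v)=v$ and $\rho=0$ satisfy (i)–(iii).

Suppose $|R|<2\Delta_0$, and take $\mu'=\alpha+\beta$ from Lemma 3. Then $D(\mu,\mu')\le\sqrt2\,d$. By (3), $|U'|\le|O|$ and $|Q|<\Delta_0\le\Delta$. Define
$$\kappa(u,v)=\alpha(v)\,1[u=v]+\gamma(u,v)\,1[u\in R,\ v\in Q].$$
This matrix has column sums $\mu'$ and row sums at most $2\mu$. Independently for each $v\in U'$, choose $\pi(v)=u$ with probability $\kappa(u,v)/\mu'(v)$. For $v\notin Q$, this gives $\pi(v)=v$.

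Let $b_{uv}=(\mathcal L^+)^{1/2}(e_u-e_v)$, where $\mathcal L^+$ is the pseudoinverse. Since $\mathcal C_\kappa\le\mathcal C_\gamma$,
$$\sum_{u,v}\kappa(u,v)\,b_{uv}b_{uv}^\top\preceq d^2I. \tag{5}$$
The left side has rank at most $|R|+|Q|\le3\Delta$, so its trace is at most $3\Delta d^2$. Set
$$\rho(v)=\mathbb E\|b_{\pi(v)v}\|^2+d^2/\mu'(v)\qquad(v\in U'\cap Q),$$
and $\rho(v)=0$ elsewhere. The trace bound and $|Q|\le\Delta$ prove (ii).

Put $\xi_v=b_{\pi(v)v}/\sqrt{\rho(v)}$ when $\rho(v)>0$, and $\xi_v=0$ otherwise. Then $\mathbb E\|\xi_v\|^2\le1$. Also $\sum_v\mathbb E\xi_v\xi_v^\top\preceq I$, by (5) and $1/\rho(v)\le\mu'(v)/d^2$.

Let $\Psi=\sum_u\mu(u)\psi(u)$ and
$$\eta_v=\pm\sqrt{\mu'(v)\psi(\pi(v))/(2\Psi)},$$
with independent uniform signs. If $\Psi=0$, then (iii) is trivial and we put $\eta_v=0$. The row sums of $\kappa$ give $\sum_v\mathbb E\eta_v^2\le1$.

The vectors $\zeta_v=(\xi_v,\eta_v)$ are independent, and the random signs remove the cross terms from $\mathbb E\zeta_v\zeta_v^\top$. So (4) applies with $\tau=2$, and some outcome has $\sum_v\zeta_v\zeta_v^\top\preceq6I$. Testing this on $(\mathcal L^{1/2}f,0)$ gives (i). Testing it on $(0,1)$ gives (iii). ∎

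### D. Construction of the Schedules

**Proof of the upper bound in Theorem 1.** We work from large budgets to small ones. In this direction, a release appears as the insertion of a pin.

*Step 1: Reference pins.* Choose $0<a_0<\ell_{N-1}^*$, put $a_j=10^ja_0$, and choose $J$ with $a_J\ge\ell_1^*$. We construct loads $\mu_j$ with supports $U_j$ such that
$$n_j:=|U_j|\le m(a_j),\qquad D(\mathbf 1,\mu_j)\le3a_j. \tag{6}$$
Start with $\mu_0=\mathbf 1$ and $\psi_0=0$.

At stage $j\ge1$, Lemma 1 provides a load $\nu$ supported in a set of $m(a_j)$ nodes, with $D(\mathbf 1,\nu)\le a_j$. Apply Lemma 4 to $\mu_{j-1}$, $\nu$, and $\psi_{j-1}$ with $d=1.3a_j$. Call the output $\mu_j,\pi_j,\rho_j$, and put $\Delta_j=n_{j-1}-n_j$. Then $D(\mathbf 1,\mu_j)\le0.3a_j+2.6a_j$, so (6) holds. Note that $n_0=N$ and $n_J=1$.

For $v\in U_j$, define
$$\psi_j(v)=\frac{\rho_j(v)}{\Delta_ja_j^2}+\frac1{24}\psi_{j-1}(\pi_j(v)).$$
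If $\Delta_j=0$, then $\rho_j=0$ and the first term is omitted. By (ii) and (iii),
$$\sum_v\mu_j(v)\psi_j(v)\le7+\frac12\sum_u\mu_{j-1}(u)\psi_{j-1}(u),$$
so these sums never exceed $14$.

Each $v\in U_j$ has ancestors $v_j=v$ and $v_{i-1}=\pi_i(v_i)$. For $1\le i\le j$ and $u\in U_i$, let
$$\mu_{ij}(u)=\sum_{v\in U_j:\ v_i=u}\mu_j(v)$$
be the load carried at stage $j$ by the descendants of $u$. Expanding the recursion for $\psi_j$ gives
$$\sum_{u\in U_i}\mu_{ij}(u)\rho_i(u)\le14\cdot24^{\,j-i}\Delta_ia_i^2. \tag{7}$$

*Step 2: Choosing the relocations.* Mark $u\in U_i$ at stage $i\ge1$ if, for some $j$ with $i\le j\le J$,
$$\mu_{ij}(u)\rho_i(u)>112\,k\cdot48^{\,j-i}a_i^2. \tag{8}$$
By (7), the number of nodes marked at stage $i$ is at most
$$\sum_{j\ge i}\frac{14\,\Delta_i}{112\,k\,2^{j-i}}\le\frac{\Delta_i}{4k}.$$

Only marked nodes will be inserted. Define $\sigma_0(u)=u$. For $u\in U_i$, set $\sigma_i(u)=u$ if $u$ is marked at stage $i$, and $\sigma_i(u)=\sigma_{i-1}(\pi_i(u))$ otherwise. The sets $W_j=\sigma_j(U_j)$ satisfy
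$$|W_j|\le n_j,\qquad |W_j\setminus W_{j-1}|\le\Delta_j/(4k). \tag{9}$$

*Step 3: Bounding the error.* Let $f$ vanish on $W_j$, and let $v\in U_j$. The node $\sigma_j(v)$ is the marked ancestor $v_i$ with the largest index, or $v_0$ if no ancestor is marked. Telescoping from this node gives
$$|f(v)|\le\sum_{\substack{1\le i\le j\\ v_i\text{ unmarked at stage }i}}|f(v_i)-f(\pi_i(v_i))| .$$
Apply Minkowski's inequality, then the failure of (8) together with (i):
$$\begin{aligned}\|f\|_{\mu_j}&\le\sum_{i=1}^j\Big(\sum_{u\in U_i\text{ unmarked}}\mu_{ij}(u)\,(f(u)-f(\pi_i(u)))^2\Big)^{1/2}\\&\le\sqrt{672\,k\,\mathcal E(f)}\ \sum_{i=1}^j48^{(j-i)/2}a_i\ \le\ 87\sqrt k\,a_j\sqrt{\mathcal E(f)}.\end{aligned}$$
The last step uses $\sqrt{48}/10<0.7$. By (1) and (6),
$$\ell(W_j)\le90\sqrt k\,a_j. \tag{10}$$

*Step 4: Filling in the budgets.* Put $P_N=V=W_0$. Suppose $P_{n_{j-1}}\supseteq W_{j-1}$ has been defined. If $\Delta_j=0$, it already contains $W_j$ by (9). Otherwise, Corollary 1 and (10) give a set $R'\subseteq P_{n_{j-1}}\setminus W_j$ with
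$$|R'|\ge\Delta_j/2,\qquad \ell(P_{n_{j-1}}\setminus R')\le207\sqrt k\,a_j .$$
For $c=n_{j-1}-1,\dots,n_j$, obtain $P_c$ from $P_{c+1}$ as follows.

- If a node of $W_j$ is missing and $k$ divides $c$, insert one missing node and delete two nodes of $R'$.
- If a node of $W_j$ is missing and $k$ does not divide $c$, delete one node of $R'$.
- If no node of $W_j$ is missing, delete any node outside $W_j$.

By (9), the first two rules are used for at most $\Delta_j/4$ steps. They delete at most $\Delta_j/2$ nodes, so $R'$ is large enough. The third rule is feasible because $|W_j|\le n_j$. Thus $P_{n_j}\supseteq W_j$, and the schedule has the required release pattern.

Each of these sets $P_c$ contains $P_{n_{j-1}}\setminus R'$ or $W_j$, so $\ell(P_c)\le207\sqrt k\,a_j$. On the other hand, $c<n_{j-1}\le m(a_{j-1})$ implies $\ell_c^*>a_j/10$. Hence $\ell(P_c)\le2070\sqrt k\,\ell_c^*$, and squaring proves the bound. ∎

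**Proof of the upper bound in Theorem 2.** If $\varepsilon\ge C_0$, Theorem 1 with $k=\lfloor\varepsilon/C_0\rfloor$ gives a release rate of at most $1/k=O(1/\varepsilon)$. Otherwise put $\delta=\min(\varepsilon,1)/20$. It suffices to achieve the rate $O(\delta^{-1}\log\delta^{-1})$.

Let $(S_c)$ be the schedule of Theorem 1 for $k=1$, extended by $S_N=V$, and put $B=2070$. Then $\ell(S_c)\le B\ell_c^*$ and $|S_c\triangle S_{c'}|\le3|c-c'|$. For $j\in\mathbb Z$, define
$$t_j=(1+\delta)^j,\qquad c_j^+=m(\delta t_j/B),\qquad c_j^-=m(3t_j/\sqrt\delta),\qquad g_j=c_j^+-c_j^- .$$

*A nearly optimal set close to the schedule.* Let $U=S_{c_j^+}$, so that $\ell(U)\le\delta t_j$. Let $O$ be an optimal set of size $m(t_j)\le|U|$. Take optimal loads on $U$ and $O$ from Lemma 1, and a plan between them of cost at most $(1+\delta)^2t_j^2\mathcal E$.

Apply Lemma 3 with $\theta=\delta$, and put $T_j=(U\setminus R)\cup Q$. By (3) and Lemma 1,
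$$|T_j|\le m(t_j),\qquad \ell(T_j)\le\Big(\delta+\frac{1+\delta}{\sqrt{1-\delta}}\Big)t_j\le(1+4\delta)t_j .$$
Lemma 2, applied to the same $R$, gives a set of at most $c_j^+-|R|/2$ nodes whose value of $\ell$ is at most
$$\big(\delta+(1+\delta)\sqrt{2/\delta}\big)t_j\le3t_j/\sqrt\delta .$$
Therefore $|R|\le2g_j$. Also $|Q|\le|R|$ by (3), so $|T_j\triangle U|\le4g_j$. It follows that
$$|T_j\triangle S_c|\le7g_j\qquad\text{whenever }c_j^-\le c\le c_j^+. \tag{11}$$

*The schedule.* For $c<N$, define $j(c)$ by $t_{j(c)-1}<\ell_c^*\le t_{j(c)}$. Then $|T_{j(c)}|\le c$. Starting from $P_N=V$, let $P_c$ be any $c$-element subset of $P_{c+1}\cup T_{j(c)}$ that contains $T_{j(c)}$. The loss is at most
$$(1+4\delta)^2(1+\delta)^2\le e^{10\delta}\le1+\varepsilon .$$

*Counting releases.* Fix $K<N$ and $c<K$, and write $j=j(c)$ and $j'=j(c+1)$. Then $r_c\le|T_j\setminus T_{j'}|$, which is zero if $j=j'$. If $j'<j$, then $c+1=m(t_{j'})=m(t_{j-1})$. This number lies in both $[c_j^-,c_j^+]$ and $[c_{j'}^-,c_{j'}^+]$, so (11) gives $r_c\le7(g_j+g_{j'})$.

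In this bound we may replace each $g_i$ by
$$\hat g_i=\min(c_i^+,2K)-\min(c_i^-,2K).$$
Indeed, $c_i^-\le K$ for $i\in\{j,j'\}$, so either $\hat g_i=g_i$ or $\hat g_i\ge K\ge r_c$. Each index takes part in at most two changes of $j(c)$. Hence $\sum_{c<K}r_c\le14\sum_i\hat g_i$.

The last sum counts the pairs $(i,n)$ with $n<2K$ and $c_i^-\le n<c_i^+$. For such a pair,
$$\delta t_i/B<\ell_n^*\le3t_i/\sqrt\delta .$$
For each $n$, at most $1+\log(3B\delta^{-3/2})/\log(1+\delta)$ indices $i$ qualify. The total is $O(K\delta^{-1}\log\delta^{-1})$. ∎

### E. Algorithmic Remarks

The constructions use optimal pinning sets and the existence statement (4), so we do not claim a polynomial running time.

Optimality of the input sets is not needed in Theorem 1. Given any sets $O_c$ with $|O_c|=c$, the proof applies with $\min_{i\le c}\ell(O_i)$ in place of $\ell_c^*$. The output of any selection method can therefore be replaced by a schedule with one release per $k$ steps and $\lambda(P_c)\ge\lambda(O_c)/(C_0k)$ for every $c$.

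## III. Extremal Networks

### A. Stars and Large Losses

Consider the unweighted star with $n\ge2$ leaves. At budget $1$, pinning the center gives $\lambda=1$. Pinning a leaf gives $\lambda\le1/n$, as the indicator of the free nodes shows. At budget $n$, leaving the center free gives $\lambda=n$, whereas leaving a leaf free gives $\lambda=1$.

A schedule with loss below $n$ must therefore pin the center at budget $1$ and release it by budget $n$. Taking $n=k$ completes the proof of Theorem 1, the case $k=1$ being trivial. Taking $n=\lfloor\varepsilon\rfloor+2$ gives
$$\chi(\varepsilon)\ge1/(\varepsilon+2). \tag{12}$$

### B. Alternating Bottlenecks and Small Losses

**Proposition 1.** *Let $q\ge1$ be an integer and $h=4^q$. If $\varepsilon\le1/(127h)$, then $\chi(\varepsilon)\ge qh/9$.*

*Proof.* We first allow positive rational node masses, replacing $\|f\|^2$ in the definition of $\lambda$ by the mass-weighted sum of squares. The masses are removed at the end.

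*The network.* Fix any $n\ge qh$. Take two *sides* $V_0,V_1$, each with $n$ nodes of mass $2^q/n$. Join them by a perfect matching with edge weight $13h/n$.

For each $0\le s<q$ and $e\in\{0,1\}$, add a clique of $h$ nodes with edge weight $1/h^2$. Give each of its nodes mass $M_{s,e}/h$, where
$$1/M_{s,e}=2^s\big(1+e/(4h)\big).$$
Join each of its nodes to every node of $V_e$ with weight $1/(nh)$.

If exactly $p<h$ nodes of this clique are pinned, the smallest Rayleigh quotient among functions supported on its free nodes is attained by their indicator. It equals the *level*
$$\Lambda(s,p,e)=(1+p/h)/M_{s,e},$$
which is therefore an upper bound on $\lambda$. In the lexicographic order of $(s,p,e)$, the levels form a sequence
$$1=\Lambda_0<\Lambda_1<\dots<\Lambda_{2qh-1}<2^q .$$
Consecutive levels belong to opposite sides and have ratio at least $1+1/(5h)$.

Fix $\Lambda_t=\Lambda(s,p,e)$. The *quota* of a clique is the number of its levels below $\Lambda_t$. The quotas sum to $t$.

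*The value $\Lambda_t$ is attainable at budget $n+t$.* Pin all of $V_e$ and fill every quota. The cliques on side $e$ decouple, and their Rayleigh quotients are at least $\Lambda_t$.

Now let $f$ be supported on $V_{1-e}$ and the free nodes of its cliques. Let $y$ be the mean of $f$ on $V_{1-e}$. For each clique $(i,1-e)$ that is not fully pinned, let $x_i$ be the mean of $f$ over its $h$ nodes, and let $\Lambda^{(i)}>\Lambda_t$ be its current level. Jensen's inequality, together with $\Lambda^{(i)}M_{i,1-e}\ge1$ and $2^q\Lambda_t\le h$, gives
$$\mathcal E(f)-\Lambda_t\|f\|^2\ge\sum_i\Big(1-\frac{\Lambda_t}{\Lambda^{(i)}}\Big)x_i^2-2y\sum_ix_i+12h\,y^2 .$$
The right side is nonnegative provided $\sum_i(1-\Lambda_t/\Lambda^{(i)})^{-1}\le12h$. Only indices $i\ge s$ occur. The terms with $i\le s+1$ are at most $5h+1$, and the others are at most $2$. Since $10h+2+2q\le12h$, we obtain $\lambda_{n+t}^*\ge\Lambda_t$.

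*Nearly optimal sets must favor side $e$.* Suppose that $|P|\le n+t$ and
$$\lambda(P)>\Lambda_t\big(1-1/(126h)\big). \tag{13}$$
Then $\lambda(P)$ exceeds all earlier levels, so $P$ fills every quota. The indicator of a matched pair has Rayleigh quotient $q/2^q\le1/2$, so $P$ also meets every pair. This uses the entire budget. Hence the quotas are met exactly, and each pair contains exactly one pin.

Assume $p\le h/2$, and put $\phi=1-p/h$. Let $z$ be the fraction of $V_e$ that is free. Take the function equal to $1$ on the free nodes of clique $(s,e)$, to $y$ on the free nodes of $V_e$, and to $0$ elsewhere. Its squared norm is at least $\phi M_{s,e}$, and its energy is at most
$$\phi(1+p/h)-2z\phi y+14h\,zy^2 .$$
Choosing $y=\phi/(14h)$ and using $\phi/(1+p/h)\ge1/3$ gives $\lambda(P)\le\Lambda_t(1-z/(42h))$. By (13), $z<1/3$.

There are at least $qh$ values of $t$ for which both $\Lambda_t$ and $\Lambda_{t+1}$ have $p\le h/2$. At each of them the favored side changes, which forces at least $n/3$ releases. All these budgets are at most $n+2qh-1<3n$. The release rate is therefore at least $qh/9$.

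*Removing the masses.* Scale the masses to integers, which multiplies all eigenvalues by a common factor. Replace a node of mass $M$ by a cluster of $M$ ordinary nodes joined by edges of weight $\Omega$, and attach the original edges to one member.

As $\Omega\to\infty$, the eigenvalue of a pinning set converges to that of its projection, namely the set of clusters it meets. There are finitely many pinning sets, and $1/(1+\varepsilon)>1-1/(126h)$. For large $\Omega$, the projections of any schedule with loss at most $1+\varepsilon$ thus satisfy (13) at the budgets $n+t$. Projection increases neither the size of a set nor the number of releases, so the bound carries over. ∎

For $\varepsilon\le1/508$, take the largest $q$ with $127\cdot4^q\varepsilon\le1$. Proposition 1 gives $\chi(\varepsilon)=\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$. For larger $\varepsilon$, (12) has the required order. This completes the proof of Theorem 2.

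### C. Trees With Complete Reorganization

**Proof of Theorem 3.** Take a path $x_0,y_1,x_1,\dots,y_n,x_n$, and let $d_i\in\{1,2\}$ be the degree of $x_i$ on it. Attach leaves to $x_i$ so that, together with $x_i$, they form a star $X_i$ of $d_iL$ nodes. Choose $L\ge2$ with $4L/(3(L+1))>\Gamma$.

At budget $n+1$, pinning all the $x_i$ gives $\lambda=1$. A set missing some $X_i$ has $\lambda\le1/L$. Thus $P_{n+1}$ has one node in each star and contains no $y_j$.

At budget $n$, consider $Y=\{y_1,\dots,y_n\}$. For each $v\in X_i$,
$$\frac{f(v)^2}{L+1}\le(f(v)-f(x_i))^2+\frac{f(x_i)^2}{L}.$$
Summing over all stars shows that $\lambda(Y)\ge1/(L+1)$.

Let $P\ne Y$ have $n$ nodes, and suppose it misses exactly $u$ stars, so that $u\ge1$. Some missed star has a free neighbor $y_j$. If $u=n+1$, this holds because $P\ne Y$. If $u\le n$, the missed stars have at least $u$ neighbors in $Y$, and pinning all of them would require $|P|\ge u+(n+1-u)>n$.

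The function equal to $1$ on that star $X_i$, to $1/2$ at $y_j$, and to $0$ elsewhere gives
$$\lambda(P)\le\frac{d_i-1/2}{d_iL}\le\frac3{4L}.$$
By the choice of $L$, we must have $P_n=Y$, which is disjoint from $P_{n+1}$. ∎

## IV. Discussion

The results separate the size of the jumps in a schedule from their average frequency. Theorem 3 shows that the abrupt reorganization observed in [1] is not merely an effect of near ties, since it survives any loss below $4/3$. Theorem 2 shows that such events need not be common. At any fixed accuracy, the total Hamming distance over the first $K$ budgets can be kept linear in $K$, whereas the trivial bound is quadratic.

Theorem 1 also shows what a ranking can achieve with a little extra budget. Order the nodes by their first appearance in its schedule. The first $c+\lfloor c/k\rfloor$ nodes, or all nodes if there are fewer, contain $P_c$. A single ranking with relative budget overhead $1/k$ is therefore within a factor $C_0k$ of $\lambda_c^*$ for every $c$.

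The upper bounds need no mean-field assumption. They also cover the annealed model of [1], whose Laplacian is that of the weighted graph with weights $d_xd_y/\sum_zd_z$. Because they hold at each budget, they bound the average and end-point values of $1/\lambda$ used there by the same factors. The lower bounds are worst-case statements and need not describe annealed or empirical networks.

## V. Conclusion and Future Work

Over connected undirected weighted networks, the worst-case release rate needed for a loss of $1+\varepsilon$ is $\Theta(\varepsilon^{-1}\log(2+\varepsilon^{-1}))$. When one release is allowed at every $k$-th budget, the worst-case loss is $\Theta(k)$.

Three questions remain. The first is to find the threshold loss above which Hamming distances can be bounded independently of the network. Theorems 1 and 3 place it between $4/3$ and $C_0$. The second is to obtain the linear bound of Theorem 1 with an efficient algorithm and a practical constant. The third is to determine the trade-off for directed networks, where the quadratic form behind Lemma 1 is not available.
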